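# A short proof of the nonexistence of dimension reduction for $\ell_2^2$ metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite metric is an $\ell_2^2$ metric of dimension at most $d$ if its distances are the squared Euclidean distances among some points of $\mathbb{R}^d$. Such metrics arise from semidefinite relaxations, and by a theorem of Goemans the low-dimensional ones embed well into $\ell_1$. Magen and Moharrami proved that the dimension cannot in general be reduced: for every $n$ and every bound $D(n)$ on the worst-case distortion, some $n$-point $\ell_2^2$ metric has no embedding within that bound into an $\ell_2^2$ metric of dimension less than $n-1$.

We give a simpler proof of this theorem at full strength. It rests on one observation. If one point of a configuration without obtuse angles escapes to infinity while the others converge, then their limits lie in a hyperplane. Each sufficiently distant new point therefore costs a dimension, and the theorem follows by induction. The proof needs no geometric series and no rank bound for almost orthogonal vectors.

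## 1 Introduction

Many approximation algorithms work by turning the solution of a relaxation into a finite metric space, and then mapping that space into a simpler one. The quality of such a map $f:(X,\rho)\to(Y,\mu)$ is measured by its *distortion*. This is the least $D$ for which some $\alpha>0$ satisfies
$$\alpha\,\rho(x,y)\le\mu(f(x),f(y))\le D\alpha\,\rho(x,y)\qquad\text{for all }x,y\in X.$$

For semidefinite relaxations, such as the one for Sparsest Cut analyzed by Arora, Rao and Vazirani [1], the distances have the form $\rho(i,j)=\|\mathbf v_i-\mathbf v_j\|^2$ with $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^d$. When these squared distances obey the triangle inequality, $\rho$ is called an *$\ell_2^2$ metric*, or a metric of *negative type*. Its *dimension* is the least $d$ that allows such a representation.

It is natural to try to trade distortion for dimension. In Euclidean space, the lemma of Johnson and Lindenstrauss [8] brings any $n$ points down to dimension $O(\log n)$ with constant distortion. The corresponding statement is false in $\ell_1$, as shown by Brinkman and Charikar [2] and then, more simply, by Lee and Naor [10]. Naor and Ren [12] recently showed that it is also false in $\ell_p$ for $2<p<\infty$.

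For $\ell_2^2$ metrics the question owes its interest to a theorem of Goemans, first stated for the following subclass.

**Definition 1** *A metric is $\mathrm{NEG}_{\mathrm{sym}}$ if it can be written as $\rho(i,j)=\|\mathbf v_i-\mathbf v_j\|^2$, where squared distances obey the triangle inequality on the whole set $\{\pm\mathbf v_1,\dots,\pm\mathbf v_n\}$.*

**Theorem 1 (Goemans; see [11, Appendix B])** *A $\mathrm{NEG}_{\mathrm{sym}}$ metric with such a representation in $\mathbb R^d$ embeds into $\ell_2$ with distortion $O(\sqrt d)$.*

We quote this only as motivation; a proof for all $\ell_2^2$ metrics appears in [5]. Together with a Johnson–Lindenstrauss lemma for $\ell_2^2$ metrics, it would give embeddings into $\ell_2$, and hence into $\ell_1$, with distortion $O(\sqrt{\log n})$. That bound was eventually reached by other means [3]. Magen and Moharrami [11] had ruled out the route through dimension reduction, and theirs is the theorem we reprove.

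**Theorem 2 (Magen and Moharrami [11])** *Let $D(n)$ be any real function. For every $n$ there is an $n$-point $\mathrm{NEG}_{\mathrm{sym}}$ metric space $X$ (in particular, an $\ell_2^2$ metric space) such that every embedding of $X$ into an $\ell_2^2$ metric of dimension less than $n-1$ has distortion greater than $D(n)$.*

The original proof, which is the only earlier one we know, takes points on a line whose gaps grow geometrically. It expands differences of image points as sums of consecutive increments, and bounds the inner products of the increments from above and from below by geometric series. It then tunes the growth rate to $n$ and $D(n)$, and shows that the Gram matrix of the normalized increments is nonsingular.

We replace these steps by a single passage to the limit. The points are added one at a time, and sending the newest one to infinity produces a direction *exactly* orthogonal to the limit of all the others. There are thus no errors to add up, no rate to tune and no matrix to analyze. The only outside fact we use is that a bounded sequence in a finite-dimensional space has a convergent subsequence.

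Several ingredients are borrowed. From [11] we take the use of line metrics with widely separated scales, their realization on a box, and the insight that a long vector in a thin slab is nearly orthogonal to the slab's normal. The slab property of sets without obtuse angles, inequality (2) below, goes back to Danzer and Grünbaum [4], and a version of it is central to [5, 6]. Le Donne, Rajala and Walsberg [9] also choose ever more distant points inductively. They combine this with a Ramsey-type bound on angles to exclude isometric embeddings of infinite snowflakes into finite-dimensional normed spaces.

## 2 The construction

Squared distances obey the triangle inequality exactly when no three of the points form an obtuse angle. Picture a triangle without obtuse angles whose base stays bounded while its apex moves off to infinity. The angle at the apex tends to $0$, so both base angles tend to $\pi/2$. In the limit the base is orthogonal to the direction of the apex. In a larger configuration this happens to all bases at once, and a dimension is lost.

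Our examples are finite sets $X\subset\mathbb R$ containing $0$, with the distance $|x-y|$. Every such set is $\mathrm{NEG}_{\mathrm{sym}}$. Indeed, let $g_1,\dots,g_{n-1}$ be the gaps between its consecutive points, and represent the $i$th point by
$$\mathbf v_i=\tfrac12\left(\sqrt{g_1},\dots,\sqrt{g_{i-1}},-\sqrt{g_i},\dots,-\sqrt{g_{n-1}}\right).$$
The squared distance between any two of the vectors $\pm\mathbf v_i$ is the sum of $g_k$ over the coordinates $k$ in which they differ. This weighted Hamming distance obeys the triangle inequality, and on the $\mathbf v_i$ it agrees with the distance of $X$.

Fix a number $D\ge1$. Call a map $f:X\to\mathbb R^d$ *admissible* if $f(0)=\mathbf 0$ and, for all $x,y\in X$,
$$|x-y|\le\|f(x)-f(y)\|^2\le D|x-y|, \tag{1}$$
$$0\le f(x)\cdot f(y)\le\|f(x)\|^2. \tag{2}$$
An embedding of $X$ with distortion at most $D$ into an $\ell_2^2$ metric of dimension at most $d$ becomes an admissible map into $\mathbb R^d$ after translating and scaling. Here (1) is the distortion bound, and (2) is obtained by expanding the two triangle inequalities
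$$\|\mathbf a-\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf b\|^2,\qquad \|\mathbf b\|^2\le\|\mathbf a\|^2+\|\mathbf a-\mathbf b\|^2$$
for the points $\mathbf 0=f(0)$, $\mathbf a=f(x)$ and $\mathbf b=f(y)$.

**Lemma 1** *Let $X\subset\mathbb R$ be a finite set containing $0$, and let $d\ge1$. If $X\cup\{t\}$ has an admissible map $f_t$ into $\mathbb R^d$ for infinitely many positive integers $t$, then $X$ has an admissible map into $\mathbb R^{d-1}$.*

**Proof:** By (1) we have $\|f_t(t)\|\ge\sqrt t$, while $\|f_t(x)\|^2\le D|x|$ for $x\in X$. Pass to a subsequence $t\to\infty$ along which $f_t(x)$ converges to some $f(x)$ for every $x\in X$, and $\mathbf u_t=f_t(t)/\|f_t(t)\|$ converges to a unit vector $\mathbf u$. Weak inequalities survive limits, so $f$ is admissible. For $x\in X$, inequality (2) gives
$$0\le f_t(x)\cdot\mathbf u_t\le\frac{\|f_t(x)\|^2}{\|f_t(t)\|}\le\frac{D|x|}{\sqrt t}\longrightarrow0 .$$
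Hence $f$ maps $X$ into the hyperplane $\mathbf u^\perp$, which is a copy of $\mathbb R^{d-1}$. $\square$

Theorem 2 is vacuous for $n=1$. Given $n\ge2$, take the fixed number $D$ to be larger than $D(n)$. We construct, for $k=2,\dots,n$, a $k$-point set $X_k$ with no admissible map into $\mathbb R^{k-2}$.

The set $X_2=\{0,1\}$ has no admissible map into the one-point space $\mathbb R^0$. Once $X_k$ is constructed, Lemma 1 with $d=k-1$ shows that $X_k\cup\{t\}$ has an admissible map into $\mathbb R^{k-1}$ for only finitely many positive integers $t$. Choose any other positive integer $t\notin X_k$, and put $X_{k+1}=X_k\cup\{t\}$.

The last set $X_n$ is an $n$-point $\mathrm{NEG}_{\mathrm{sym}}$ space with no embedding of distortion at most $D$ into an $\ell_2^2$ metric of dimension at most $n-2$. This completes the proof of Theorem 2.

## 3 Discussion

The proof uses only the triangles that contain $f(0)$. What it needs from them is that $f_t(x)\cdot f_t(t)$ stays bounded as $t$ grows. This also explains why there is no conflict with the Johnson–Lindenstrauss lemma. A random projection preserves that inner product only up to an error of order $\varepsilon\|f_t(x)\|\,\|f_t(t)\|$, and such an error does not vanish after division by $\|f_t(t)\|$.

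For isometric representations, attaching a pendant point at any positive distance raises the dimension by one; see, for instance, [7, Lemma 2.8]. Lemma 1 can be read as a counterpart of this fact for distorted embeddings, in which the new point has to be far away.

The compactness argument does not say how far, and Theorem 2 does not require this. For readers who want specific numbers, Appendix A derives an explicit example from (1) and (2). Both arguments concern worst-case distortion. They do not address the question raised in [11] about dimension reduction with small average distortion.

## Appendix

### A An explicit example

Nothing in this appendix is needed for Section 2. The argument follows the plan of [11] and ends with the standard proof that a strictly diagonally dominant matrix is nonsingular. It is shortened by measuring all vectors from $f(0)$. It also lets the scales grow by a factor of $9D$, whereas the gaps in [11] grow by a factor of order $n^2D$.

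**Proposition 1** *Let $n\ge2$, $D\ge1$ and $c=9D$. If the set $\{0,c,c^2,\dots,c^{n-1}\}\subset\mathbb R$ embeds with distortion at most $D$ into an $\ell_2^2$ metric of dimension $d$, then $d\ge n-1$.*

**Proof:** Let $f$ be the resulting admissible map into $\mathbb R^d$. For $1\le i\le n-1$ put $\mathbf w_i=f(c^i)$ and $\mathbf u_i=\mathbf w_i/\|\mathbf w_i\|$. By (1), $\|\mathbf w_{i+1}\|^2\ge 9Dc^i\ge9\|\mathbf w_i\|^2$. So for $i<j$, inequality (2) gives
$$0\le\mathbf u_i\cdot\mathbf u_j\le\|\mathbf w_i\|/\|\mathbf w_j\|\le3^{-(j-i)}.$$
Suppose that $\sum_i a_i\mathbf u_i=\mathbf 0$ with coefficients not all zero, and let $a_k$ be one of largest absolute value. Taking the inner product with $\mathbf u_k$ yields
$$|a_k|\le|a_k|\sum_{i\ne k}3^{-|i-k|}<2|a_k|\sum_{r\ge1}3^{-r}=|a_k|,$$
a contradiction. The $n-1$ vectors $\mathbf u_i$ are therefore linearly independent. $\square$
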